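\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{A nonuniform fast Fourier transform in which low rank beats oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonuniform fast Fourier transform (NUFFT) can spend its FFT work on one oversampled FFT of size $KN$, or on $K$ diagonally scaled FFTs of size $N$. We ask which is better when each sample may read $n$ of the outputs. For large $K$ and $n\gg\log K$, we construct a transform of the second kind with error $((1+o(1))e\pi/(8K\log K))^n$. Its error is smaller by a factor of at least $1.3^n$ than that of every oversampled NUFFT of the same cost, whatever the window and the deconvolution. The constant $e\pi/8$ is within a factor of $e$ of the best possible, even if the FFTs are replaced by arbitrary linear preprocessing. The construction is a cascade of polynomial approximations that removes terms of different degrees on grids of different densities.
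\end{abstract}

\section{Introduction}
Fast algorithms for evaluating a Fourier series at nonequispaced points usually have two steps: FFTs produce a table of numbers, and each sample combines a few entries of the table. Most codes fill the table with one oversampled FFT~\cite{DR,Fourmont,Barnett}. Ruiz--Antol\'in and Townsend~\cite{RAT} fill it with $K$ FFTs of the original size, using a low rank approximation. In this paper, we compare these two uses of a fixed FFT budget.

Let $x_0,\ldots,x_{N-1}\in[0,1]$ be samples, let $(\tilde F_2)_{jk}=e^{-2\pi i x_jk}$ be the type-II nonuniform discrete Fourier transform (NUDFT) matrix, and let $F$ be the $N\times N$ DFT matrix. We consider approximations
\begin{equation}\label{eq:matrix}
\tilde F_2\approx\sum_{r=0}^{K-1}S_rFD_{\underline v_r},
\end{equation}
where the $D_{\underline v_r}$ are diagonal and $[S_0\,|\cdots|\,S_{K-1}]$ has at most $n$ nonzero entries per row. Applying~\eqref{eq:matrix} costs $K$ FFTs and $\mathcal O((K+n)N)$ further operations. In~\cite{RAT}, $n=K$ and a sample reads the same entry of every FFT.

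With $x=Nx_j$ and $\omega=\pi-2\pi k/N$, we have $(\tilde F_2)_{jk}=e^{-i\pi x}e^{i\omega x}$. An algorithm for all $N$ and all samples is therefore given by an approximation to $e^{i\omega x}$ on $x\in\mathbb R$, $|\omega|\le\pi$. Its \emph{error} is the supremum of the pointwise error. We distinguish three classes of \emph{local schemes}, in which all intervals are of the form $[a,b)$.
\begin{itemize}
\item \textbf{Oversampling.} For a window $\phi$ that vanishes outside an interval,
\[
e^{i\omega x}\approx v(\omega)\sum_{l\in\mathbb Z}\phi(x-l/K)e^{i\omega l/K}.
\]
This is the standard NUFFT with one FFT of size $KN$.
\item \textbf{$K$ windows.} For windows $\phi_r$ that vanish outside intervals,
\begin{equation}\label{eq:mw}
e^{i\omega x}\approx\sum_{r=0}^{K-1}v_r(\omega)\sum_{l\in\mathbb Z}\phi_r(x-l)e^{i\omega l}.
\end{equation}
Since $e^{i\omega l}=(-1)^lF_{l\bmod N,\,k}$, this gives~\eqref{eq:matrix}.
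\item \textbf{Arbitrary preprocessing.} Here $e^{i\omega x}\approx\sum_\alpha u_\alpha(x)v_\alpha(\omega)$, where $u_\alpha$ vanishes outside an interval $I_\alpha$, and at most $(K+o(1))L$ of these intervals meet $[0,L]$ as $L\to\infty$. The table has about $KN$ entries, and the cost of computing it is ignored.
\end{itemize}
In each class, every term has a supporting interval. A scheme has \emph{width} $n$ if no $x$ lies in more than $n$ of these intervals. Let $E_{\rm os}(n,K)$, $E_{\rm mw}(n,K)$, and $E_{\rm loc}(n,K)$ be the infima of the errors at width $n$ in the three classes. Splitting $l$ into residue classes modulo $K$ shows that each class is contained in the next, so $E_{\rm loc}\le E_{\rm mw}\le E_{\rm os}$. The question is whether the extra freedom helps, and by how much.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a $C$ such that, for all integers $K\ge C$ and $n\ge C\log K$,
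\begin{equation}\label{eq:main1}
\frac{(1-\eta)\,\pi}{8K\log K}\le E_{\rm loc}(n,K)^{1/n}\le E_{\rm mw}(n,K)^{1/n}\le\frac{(1+\eta)\,e\pi}{8K\log K},
\end{equation}
whereas, with $\gamma_E$ denoting Euler's constant,
\begin{equation}\label{eq:main2}
E_{\rm os}(n,K)^{1/n}\ge\frac{(1-\eta)\,e^{\gamma_E}\pi}{4K\log K}.
\end{equation}
\end{theorem}

We have $e\pi/8\approx1.067$ and $e^{\gamma_E}\pi/4\approx1.399$. Hence $E_{\rm mw}\le1.3^{-n}E_{\rm os}$ once $K$ and $n/\log K$ are large, and no choice of a single window is optimal. The theorem also improves on~\cite{RAT} at equal cost. Every scheme in the format of that paper has error at least $((1-o(1))e\pi/(8K))^K$ (see Section~\ref{sec:anylower}), while~\eqref{eq:main1} with $n=K$ is smaller by a factor of $((1-o(1))\log K)^K$.

The reason for the gain is as follows. In a local expansion of $e^{i\omega x}$, a term of higher degree is smaller, so it can be removed by an approximation that is valid on a longer interval. That approximation needs to change less often, and it uses fewer table entries. A single window has to treat all degrees on the same grid. We use a different grid for each range of degrees.

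There is a large literature on choosing one window. The Kaiser--Bessel and related windows achieve the exponential rate $e^{-\pi n\sqrt{1-1/K}}$~\cite{Fourmont,Barnett,PT}, B-splines achieve $(2K-1)^{-n}$~\cite{Beylkin,PT}, and windows have been optimized numerically in~\cite{FS,Jacob,Achini}. The bound~\eqref{eq:main2} applies to all of them. Several FFTs are used in the Taylor-based method of~\cite{AD} and in~\cite{RAT}. Closest to our question is the theorem of Goujon, Aziznejad, Naderi, and Unser~\cite{Goujon} that reproducing polynomials of degree less than $n$ requires total support at least $n$, for any number of generators. Thus, the order of approximation does not separate one window from many. We know of no earlier result that separates their optimal errors.

We use several classical ideas. Each stage of the cascade is a minimal-support spline approximation of the type in~\cite{MOMS}, and the removal of high degrees is a form of Lanczos economization~\cite{Lanczos}. Lemma~\ref{lem:bars} is a periodic version of the minimal-span basis of coding theory~\cite{KS}. The lower bounds adapt time--frequency dimension counting~\cite{LP} and the capacity argument for Zolotarev problems~\cite{Gonchar}.

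Section~\ref{sec:upper} constructs the transform, starting with one grid. Section~\ref{sec:lower} proves the two lower bounds, and Appendix~\ref{sec:app} constructs a polynomial that the transform needs. It suffices to prove Theorem~\ref{thm:main} along an arbitrary sequence with
\[
K\to\infty,\qquad n/\Lambda\to\infty,\qquad\text{where }\Lambda=\log K.
\]
Unless stated otherwise, asymptotic notation refers to such a sequence, with all other parameters fixed, and is uniform in $x$.

\section{A nonuniform fast Fourier transform with $K$ windows}\label{sec:upper}
We first construct maps that send $e_\omega(y)=e^{i\omega y}$ to a polynomial that approximates it near a point $x$. These maps change by rank one at most $K$ times as $x$ crosses a unit interval. We then convert them into $K$ windows.

Let $\mathcal P_d$ be the polynomials of degree less than $d$. Fix $\Omega\ge\pi$, and let $\mathcal F$ be the span of all polynomials and all $e_\omega$ with complex $|\omega|\le\Omega$. For $f\in\mathcal F$, set
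\[
\|f\|_x=\sup_{j\ge0}\Omega^{-j}|f^{(j)}(x)|.
\]
The parameter $\Omega$ enters the estimates, but not the formulas for the maps.

\subsection{Approximation on one grid}
Let $b$ be a polynomial with no zeros in $|\xi|\le2$. Let $d\ge\deg b+2$ and $k\ge2\Omega$ be integers. For $|w|\le1$, define
\begin{equation}\label{eq:Delta}
\Delta(w,t)=\frac1{2\pi}\oint_{|\xi|=2}\frac{w^d\,b(\xi)}{\xi^d\,b(w)}\,\frac{e^{i\xi t}}{e^{i(\xi-w)}-1}\,d\xi .
\end{equation}
For $w\neq0$, the pole at $\xi=w$ contributes $e^{iwt}$ and the pole at $\xi=0$ contributes a polynomial in $t$ of degree less than $d$. Also, $\Delta(0,t)=0$. For the cell $[l/k,(l+1)/k)$, we set
\[
(R_le_\omega)(y)=e^{i\omega l/k}\Delta(\omega/k,ky-l),\qquad P_le_\omega=e_\omega-R_le_\omega\in\mathcal P_d.
\]
These expressions are analytic in $\omega$. We extend them to monomials through $y^j=(-i\partial_\omega)^je_\omega|_{\omega=0}$, and obtain a linear map $P_l:\mathcal F\to\mathcal P_d$. Any linear identity for exponentials extends to $\mathcal F$ in the same way.

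\begin{lemma}\label{lem:stage}
Let $\beta=\max_{|\xi|\le2}|b(\xi)|/\min_{|\xi|\le1}|b(\xi)|$ and $(\tau f)(y)=f(y-1)$.
\begin{enumerate}
\item[(a)] $P_{l+1}-P_l$ has rank at most one, and $P_{l+k}\tau=\tau P_l$.
\item[(b)] There is an absolute constant $C_0$ such that, for $l=\lfloor kx\rfloor$ and $0\le s\le d$,
\[
|(R_lf)^{(s)}(x)|\le C_0\beta\,\Omega^s(\Omega/k)^{d-s}\|f\|_x,\qquad \|P_lf\|_x\le(1+C_0\beta)\|f\|_x .
\]
\item[(c)] For $l=\lfloor kx\rfloor$ and $t=kx-l$, we have $(R_lf)(x)=\sum_{j\ge d}\sigma_jk^{-j}f^{(j)}(x)$, where
\begin{equation}\label{eq:alias}
\sum_{j\ge d}\sigma_j(iw)^j=-\frac{w^d}{b(w)}\sum_{m\ne0}\frac{b(w+2\pi m)}{(w+2\pi m)^d}\,e^{2\pi imt},\qquad |w|\le1.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=\omega/k$. When we subtract the integrals for two adjacent cells, the denominator $e^{i(\xi-w)}-1$ cancels:
\[
((R_l-R_{l+1})e_\omega)(y)=\frac{w^de^{i(l+1)w}}{b(w)}\cdot\frac1{2\pi}\oint_{|\xi|=2}\frac{b(\xi)}{\xi^d}e^{i\xi(ky-l-1)}d\xi .
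\]
The last factor does not depend on $\omega$, so the rank is at most one. The identity $R_{l+k}\tau e_\omega=\tau R_le_\omega$ follows from the definition. This proves (a).

For $t=kx-l\in[0,1)$, expand $e^{-iwt}\partial_t^s\Delta(w,t)=\sum_{j\ge d}\sigma_{s,j}(iw)^j$. Then
\[
(R_lf)^{(s)}(x)=\sum_{j\ge d}\sigma_{s,j}k^{s-j}f^{(j)}(x)
\]
holds for exponentials, and hence on $\mathcal F$. On the contour in~\eqref{eq:Delta} we have $1\le|\xi-w|\le3$, so $|e^{i(\xi-w)}-1|$ is bounded below. Cauchy's estimate on $|w|=1$ gives $|\sigma_{s,j}|\le C_0\beta/2$ for $s\le d$. Summing a geometric series with ratio $\Omega/k\le1/2$ gives the first bound in (b). The second follows because $\deg P_lf<d$.

For (c), take $\sigma_j=\sigma_{0,j}$ and expand the contour to the circles $|\xi-w|=(2j+1)\pi$. On these circles $e^{i\xi t}/(e^{i(\xi-w)}-1)$ is bounded and $b(\xi)/\xi^d=\mathcal O(|\xi|^{-2})$, so the integrals tend to zero. The residues at $\xi=w+2\pi m$ give~\eqref{eq:alias}.
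\end{proof}

The sum in~\eqref{eq:alias} is the usual aliasing error. If $b$ has a zero of order $g$ at $2\pi m$, then alias $m$ does not affect polynomials of degree less than $d+g$. Lemma~\ref{lem:poly} in the appendix provides polynomials $b_M$ of degree at most $\pi M$ that vanish at $\pm2\pi,\ldots,\pm2\pi M$ and are small at the remaining aliases.

\begin{lemma}\label{lem:economize}
Suppose that $g\ge1$ and $g=o(n)$. Take $M=\lfloor(n-2)/(\pi g)\rfloor$ and $b=b_M^g$. Then $\beta=e^{\mathcal O(g)}$. Uniformly in $d\ge n$ and $k\geq2\Omega$, every $p\in\mathcal P_{d+g}$ satisfies
\[
|(R_lp)(x)|\le\Big(\frac e2\Big)^{n+o(n)}\Big(\frac{\Omega}{2\pi Mk}\Big)^{d}\|p\|_x,\qquad l=\lfloor kx\rfloor .
\]
\end{lemma}

\begin{proof}
We have $M\to\infty$, $\pi Mg\sim n$, and $\deg b\le n-2$. The bound on $\beta$, and the bound $1/|b(w)|\le e^{\mathcal O(g)}$ for $|w|\le1$, follow from Lemma~\ref{lem:poly}(a).

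Only the coefficients $\sigma_j$ with $j<d+g$ act on $p$. The terms with $0<|m|\le M$ in~\eqref{eq:alias} vanish to order $d+g$ at $w=0$, so we may discard them. For $|m|>M$ and $\xi=w+2\pi m$, Lemma~\ref{lem:poly}(b) and $d-\deg b\ge2$ give
\[
|b(\xi)/\xi^d|\le(e/2)^{n+o(n)}(2\pi M)^{-d}\,|2\pi M/\xi|^2 .
\]
The last factor sums to $\mathcal O(M)$ over $|m|>M$. Cauchy's estimate now gives $|\sigma_j|\le(e/2)^{n+o(n)}(2\pi M)^{-d}$ for $j<d+g$. Insert this in Lemma~\ref{lem:stage}(c).
\end{proof}

\subsection{A cascade of grids}
Fix $0<\delta<1/2$, and define
\[
g=\Big\lceil\frac{\delta n}{(1-\delta)\Lambda}\Big\rceil,\qquad G=\Big\lceil\frac{2\log\Lambda}{\delta}\Big\rceil,\qquad d_q=n+qg\quad(0\le q\le G),
\]
\[
k_q=\lceil\delta(1-\delta)^{q+1}K\rceil\quad(0\le q<G),\qquad k_G=\lceil\delta K/2\rceil .
\]
Sufficiently far along the sequence,
\begin{equation}\label{eq:params}
\sum_{q=0}^Gk_q\le K,\qquad k_*:=\min_qk_q\ge\frac{K}{\Lambda^{\mathcal O(1)}}\to\infty,\qquad \frac{2n\log\Lambda}{\Lambda}\le Gg=o(n).
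\end{equation}
Stage $q<G$ uses $(b,d,k)=(b_M^g,d_q,k_q)$, with $M$ as in Lemma~\ref{lem:economize}. Stage $G$ uses $(1,d_G,k_G)$. Let $P_q^x$ and $R_q^x$ be the maps of stage $q$ for the cell containing $x$, and put
\[
\Pi^x=P_0^xP_1^x\cdots P_G^x:\mathcal F\to\mathcal P_n .
\]
Stage $G$ produces a polynomial, and each subsequent stage removes $g$ degrees. The accuracy is governed by
\begin{equation}\label{eq:X}
X=2\pi M\delta(1-\delta)K\sim2(1-\delta)^2K\Lambda .
\end{equation}

\begin{lemma}\label{lem:cascade}
For $f\in\mathcal F$ with $\|f\|_x\le1$, and uniformly in $0\le s\le n$,
\[
|(f-\Pi^xf)(x)|\le e^{o(n)}\Big(\frac{e\Omega}{2X}\Big)^n,\qquad |(f-\Pi^xf)^{(s)}(x)|\le e^{o(n)}\Omega^s\Big(\frac{\Omega}{k_*}\Big)^{n-s}.
\]
\end{lemma}

\begin{proof}
Let $f_{G+1}=f$ and $f_q=P_q^xf_{q+1}$, so that $f-\Pi^xf=\sum_{q=0}^GR_q^xf_{q+1}$. By Lemma~\ref{lem:stage}(b), we have $\|f_q\|_x\le e^{\mathcal O(Gg)}=e^{o(n)}$. The same lemma, applied to each term, gives the bound on the derivatives.

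For $q<G$, we have $f_{q+1}\in\mathcal P_{d_q+g}$, so Lemma~\ref{lem:economize} applies. Moreover,
\[
(2\pi Mk_q)^{d_q}\ge\big((1-\delta)^qX\big)^{d_q}\ge X^n\big(X^g(1-\delta)^{d_G}\big)^q\ge X^n .
\]
The last step holds eventually because $g\log X\ge\delta n/(1-\delta)$, $d_G\sim n$, and $-\log(1-\delta)<\delta/(1-\delta)$.

For $q=G$, Lemma~\ref{lem:stage}(b) gives the bound $C_0(\Omega/k_G)^{d_G}$. By~\eqref{eq:params},
\[
d_G\log k_G\ge n\big(\Lambda+2\log\Lambda-\mathcal O(1)\big)\ge n\log X .
\]
Since $\Omega^{d_q}\le\Omega^{n+o(n)}$ for all $q$, adding the $G+1$ terms proves the first bound.
\end{proof}

\subsection{Improving the weights via a Chebyshev expansion}
Define a space of functions on $[-\pi,\pi]$ by
\[
V_x=\{\omega\mapsto\lambda(\Pi^xe_\omega):\ \lambda\text{ is a linear functional on }\mathcal P_n\}.
\]
It has dimension at most $n$. So far, we have used only the functional that evaluates at $x$. A better functional gains a factor of $2^n$, which is needed to beat oversampling.

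\begin{lemma}\label{lem:weights}
For each $x$ there is an $A_x\in V_x$ with
\[
\max_{|\omega|\le\pi}|e^{i\omega x}-A_x(\omega)|\le e^{o(n)}\Big(\frac{e\pi}{4X}\Big)^n .
\]
\end{lemma}

\begin{proof}
Fix $\varrho>1$ and $0<\theta<1$, and take $\Omega=\pi(\varrho+\varrho^{-1})/2$. The functions
\[
\rho_s(\omega)=e^{-i\omega x}(e_\omega-\Pi^xe_\omega)^{(s)}(x)
\]
are analytic on $|\omega|\le\Omega$. There they obey the bounds in Lemma~\ref{lem:cascade}, since $\|e^{-i\omega x}e_\omega\|_x\le1$. This disk contains the Bernstein ellipse of parameter $\varrho$ for $[-\pi,\pi]$.

Let $Q(\omega)=\sum_{s\le m}Q_s(i\omega)^s$ be the Chebyshev series of $\rho_0$ on $[-\pi,\pi]$, truncated at degree $m=\lfloor(1-\theta)n\rfloor$. The truncation error is at most $2\varrho^{-m}/(\varrho-1)$ times the maximum of $|\rho_0|$ on the ellipse~\cite[Thm.~8.2]{ATAP}. Therefore, on $[-\pi,\pi]$,
\begin{equation}\label{eq:cheb}
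|\rho_0-Q|\le e^{o(n)}\Big(\frac{e\pi}{4X}(1+\varrho^{-2})\varrho^{\theta}\Big)^n .
\end{equation}
In particular, $|Q|\le(C_1/X)^n$ on $[-\pi,\pi]$, where $C_1$ depends only on $\varrho$. The Bernstein--Walsh inequality bounds $|Q|$ on the circle $|\omega|=\pi$ by $(1+\sqrt2)^m$ times this quantity. Hence $|Q_s|\le(3C_1/X)^n$.

Now choose
\[
A_x(\omega)=(\Pi^xe_\omega)(x)+\sum_{s\le m}Q_s\,(\Pi^xe_\omega)^{(s)}(x)\in V_x .
\]
Since $e^{-i\omega x}(\Pi^xe_\omega)^{(s)}(x)=(i\omega)^s-\rho_s(\omega)$, we have
\[
1-e^{-i\omega x}A_x=\rho_0-Q+\sum_{s\le m}Q_s\rho_s .
\]
Here $n-s\ge\theta n$, so Lemma~\ref{lem:cascade} bounds the sum by $(C_2k_*^{-\theta}/X)^n$ for a constant $C_2$. As $k_*\to\infty$, this is negligible compared with the right-hand side of~\eqref{eq:cheb}. The space $V_x$ does not depend on $\theta$ or $\varrho$, and $(1+\varrho^{-2})\varrho^\theta$ can be made arbitrarily close to $1$. The lemma follows.
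\end{proof}

\subsection{From the cascade to $K$ windows}
The spaces $V_x$ move with $x$. The next lemma gives them bases that are drawn from a single list of functions.

\begin{lemma}\label{lem:bars}
Let $(V_j)_{j\in\mathbb Z}$ be finite-dimensional subspaces of $C[-\pi,\pi]$. Suppose that, for some $J\geq 1$, we have $V_{j+J}=e^{i\omega}V_j$ for all $j$ and
\[
\sum_{j=1}^J\dim\big(V_j/(V_{j-1}\cap V_j)\big)\le K.
\]
Then there are at most $K$ functions $v_r$, and finite integer intervals $B_r$, such that $\{e^{i\omega l}v_r:\ j\in B_r+lJ\}$ is a basis of $V_j$ for every $j$.
\end{lemma}

\begin{proof}
The space $U_j=\bigcap_{s\ge j}V_s$ satisfies $U_j\subseteq U_{j+J}=e^{i\omega}U_j$. Equality holds by dimension. Multiplication by $e^{i\omega}$ has no continuous eigenfunction, so $U_j=\{0\}$. Hence $V_{[j,t]}=V_j\cap\cdots\cap V_t$ is zero whenever $t-j$ is sufficiently large.

For $1\le j\le J$, the images of $V_{[j,j]}\supseteq V_{[j,j+1]}\supseteq\cdots$ in $V_j/V_{[j-1,j]}$ form a decreasing chain. Choose a basis of the quotient adapted to this chain. If a basis element lies in the image of $V_{[j,t]}$, with $t$ maximal, lift it to $V_{[j,t]}$ and label it $[j,t]$. These at most $K$ lifts and their labels are the $v_r$ and $B_r$. Give $e^{i\omega l}v_r$ the label $B_r+lJ$.

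The image of $V_{[j,t]}$ is isomorphic to $V_{[j,t]}/V_{[j-1,t]}$. So, for any $j\le t$, the functions with labels $[j,t']$, $t'\ge t$, form a basis of this quotient. Combining these bases along $V_t=V_{[t,t]}\supseteq V_{[t-1,t]}\supseteq\cdots\supseteq\{0\}$ proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in~\eqref{eq:main1}]
The map $\Pi^x$ is constant between consecutive points of the union of the grids $k_q^{-1}\mathbb Z$. Number these cells by $j\in\mathbb Z$, and write $V_j$ for the value of $V_x$ on cell $j$. By Lemma~\ref{lem:stage}(a), $\Pi^{x+1}\tau=\tau\Pi^x$. Since $e_\omega=e^{i\omega}\tau e_\omega$, this gives $V_{x+1}=e^{i\omega}V_x$.

At a point that belongs to $\kappa$ of the grids, $\Pi^x$ changes by a map of rank at most $\kappa$. A functional that annihilates the range of this change defines the same function of $\omega$ on both sides. Hence $\dim(V_j/(V_{j-1}\cap V_j))\le\kappa$ there. Over one period, these dimensions sum to at most $\sum_qk_q\le K$.

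Apply Lemma~\ref{lem:bars}. For $x\in[0,1)$, let $\phi_r(x-l)$ be the coefficient of $e^{i\omega l}v_r$ in $A_x$, or zero if this function is not in the basis of $V_x$. Then $\phi_r$ vanishes outside the union of the cells in $B_r$, which is an interval. The scheme~\eqref{eq:mw} has width at most $\max_x\dim V_x\le n$. The modulus of its error is $1$-periodic in $x$, so Lemma~\ref{lem:weights} and~\eqref{eq:X} give
\[
\limsup\ K\Lambda\,E_{\rm mw}(n,K)^{1/n}\le\frac{e\pi}{8(1-\delta)^2}.
\]
Let $\delta\to0$.
\end{proof}

\subsection{Algorithmic details}
\begin{itemize}
\item \textbf{Planning.} The functions $v_r$ and $\phi_r$ depend on $n$ and $K$, but not on $N$ or the samples. Planning consists of evaluating them to form $\underline v_r$ and
\[
(S_r)_{jt}=e^{-i\pi Nx_j}\sum_{l\equiv t\ ({\rm mod}\ N)}(-1)^l\phi_r(Nx_j-l).
\]
\item \textbf{The online stage.} The cascade is used only to design the windows. The transform itself is~\eqref{eq:matrix}, and its $K$ FFTs are independent. The error of the scheme bounds every entry of the difference between the two sides of~\eqref{eq:matrix}. Transposition gives a type-I transform with the same error.
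\item \textbf{Limitations.} The analysis is asymptotic and assumes exact arithmetic. We have not studied rounding errors or run experiments, and we claim no gain at the usual oversampling factor $K=2$.
\end{itemize}

\section{Lower bounds for nonuniform fast Fourier transforms}\label{sec:lower}
We first bound the error of all local schemes. We then prove a stronger bound for a single window.

\subsection{Arbitrary preprocessing}\label{sec:anylower}
We need an estimate with the correct exponential constant for low rank approximation on one interval.

\begin{lemma}\label{lem:rank}
Let $d\ge1$, and let $I$ be an interval of length $L$. Suppose that $|e^{i\omega x}-\sum_{\alpha=1}^du_\alpha(x)v_\alpha(\omega)|\le\epsilon$ for $x\in I$ and $|\omega|\le\pi$. Then
\[
\epsilon\ge\frac{(\pi L/8)^d}{d!}\,e^{-5\sqrt{(d+1)L}} .
\]
\end{lemma}

\begin{proof}
After multiplying the $v_\alpha$ by a phase, we may assume that $I$ has endpoints $\pm\ell$, where $\ell=L/2$. Let $\omega_0,\ldots,\omega_d$ be the zeros of the Chebyshev polynomial $T_{d+1}(\omega/\pi)$. They satisfy
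\[
\prod_{t\ne s}|\omega_s-\omega_t|\ge(d+1)(\pi/2)^d .
\]
Choose $c_0,\ldots,c_d$ with $\sum_s|c_s|=1$ and $\sum_sc_sv_\alpha(\omega_s)=0$ for every $\alpha$. Then $f=\sum_sc_se_{\omega_s}$ satisfies $|f|\le\epsilon$ on $[-\ell,\ell]$.

Let $(\mathcal If)(y)=\int_0^yf$ and $p=\prod_{s=0}^d(1-i\omega_s\mathcal I)f$. Taking Laplace transforms shows that $p$ is a polynomial of degree at most $d$, with
\[
\sum_{j=0}^dp^{(j)}(0)z^{d-j}=\sum_sc_s\prod_{t\ne s}(z-i\omega_t).
\]
Setting $z=i\omega_s$ and summing over $s$, we find that
\begin{equation}\label{eq:coef}
(\pi/2)^d\le\sum_{j=0}^d|p^{(j)}(0)|\,\pi^{d-j}.
\end{equation}
Let $\|p\|$ be the maximum of $|p|$ on $[-\ell,\ell]$. Expanding the product that defines $p$ gives
\[
\|p\|\le\epsilon\sum_j\binom{d+1}{j}\frac{(\pi\ell)^j}{j!}\le\epsilon\,e^{2\sqrt{\pi(d+1)\ell}} .
\]
The Bernstein--Walsh inequality gives $|p(z)|\le(1+2\varrho/\ell)^d\|p\|$ on $|z|=\varrho$. By Cauchy's estimate,
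\[
|p^{(j)}(0)|\le j!\,\varrho^{d-j}(2/\ell)^de^{d\ell/(2\varrho)}\|p\| .
\]
Since $j!\le d!/(d-j)!$, the sum in~\eqref{eq:coef} is at most $d!\,(2/\ell)^de^{d\ell/(2\varrho)+\pi\varrho}\|p\|$. Take $\varrho=\sqrt{d\ell/(2\pi)}$ and use $\sqrt{2\pi}+\sqrt\pi<5$.
\end{proof}

In the format of~\cite{RAT}, all samples that share a nearest grid point read the same $K$ table entries. Lemma~\ref{lem:rank} with $d=K$ and $L=1$ therefore gives the bound $((1-o(1))e\pi/(8K))^K$ quoted in the introduction. For a general scheme, we look at an interval on which only a few new entries are read.

\begin{theorem}\label{thm:loc}
For all positive integers $n$, $K$, and $m$,
\[
E_{\rm loc}(n,K)\ge\frac{1}{(n+m)!}\Big(\frac{\pi m}{8K}\Big)^{n+m}e^{-5\sqrt{m(n+m+1)/K}} .
\]
\end{theorem}

\begin{proof}
Let $L=m/K$, and consider the blocks $[jL,(j+1)L)$ for $0\le j<J$. As $J\to\infty$, they contain the left endpoints of at most $(m+o(1))J$ of the intervals $I_\alpha$. Hence some block contains at most $m$ left endpoints. Any other $I_\alpha$ that meets this block contains $jL$, and there are at most $n$ of those. On this block the scheme has at most $n+m$ terms, so Lemma~\ref{lem:rank} applies with $d=n+m$.
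\end{proof}

\begin{proof}[Proof of the lower bound in~\eqref{eq:main1}]
Take $m=\lceil n/\Lambda\rceil\sim n/\Lambda$. By Stirling's formula,
\[
E_{\rm loc}(n,K)\ge e^{-o(n)}\Big(\frac{e\pi m}{8K(n+m)}\Big)^{n+m}.
\]
The base is $(1+o(1))e\pi/(8K\Lambda)$, and its $m$th power is $e^{-n+o(n)}$.
\end{proof}

Taking $m=n$ instead shows that error $\epsilon$ always requires
\[
n\ge\frac{\log(1/\epsilon)}{2\log K+12}.
\]
Thus, the order $\log(1/\epsilon)/\log\log(1/\epsilon)$ of the number of entries read per sample in~\cite{RAT} cannot be improved by any local scheme with $K=(\log(1/\epsilon))^{\mathcal O(1)}$.

\subsection{One window and an oversampled FFT}
It remains to prove~\eqref{eq:main2}. Assume that $K\ge4$, and set
\[
a=\pi/K,\qquad J=\lceil\sqrt K\rceil,\qquad \zeta=e^{2\pi i/J},\qquad \Gamma_m=\{\zeta^me^{i\vartheta}:|\vartheta|\le a/J\}.
\]
Let $h$ be continuous on the Riemann sphere, harmonic off the $J$ disjoint arcs $\Gamma_0,\ldots,\Gamma_{J-1}$, equal to $1$ on $\Gamma_0$, and equal to $0$ on the other arcs. By the maximum principle, $0\le h\le1$ and $\sum_mh(\zeta^mz)=1$. In particular, $h(\infty)=1/J$.

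The function $h$ is superharmonic near $\Gamma_0$ and subharmonic near the other arcs. The Riesz decomposition~\cite{Ransford} gives
\begin{equation}\label{eq:riesz}
h(z)=\frac1J-\int\log|z-t|\,d\mu(t)\qquad\text{for all }z\in\mathbb C.
\end{equation}
Here $\mu$ has total mass zero, is positive on $\Gamma_0$, and is negative on the other arcs. For $1\le m<J$, define positive measures on $\Gamma_0$ by $\mu_m(Y)=-\mu(\zeta^mY)$. Since $\sum_mh(\zeta^mz)$ is constant, $\mu|_{\Gamma_0}=\sum_{m=1}^{J-1}\mu_m$. Let $\kappa=\mu(\Gamma_0)>0$.

\begin{lemma}\label{lem:one}
For every $n\ge1$, we have $E_{\rm os}(n,K)\ge\frac12e^{-n/\kappa}$.
\end{lemma}

\begin{proof}
Consider a scheme with error $\epsilon<1/2$, and rescale so that its grid is $\mathbb Z$. Then $\phi$ vanishes outside a half-open interval of length at most $n$, and
\[
\Big|1-v(w)\sum_l\phi(x-l)e^{-iw(x-l)}\Big|\le\epsilon,\qquad |w|\le a .
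\]
Put $t=e^{-iw/J}$ and $\Phi(t)=J^{-1}\sum_k\phi(k/J)t^k$. Take $x=j/J$, multiply the expression inside the modulus by $\zeta^{mj}$, and average over $0\le j<J$. We obtain $|\delta_{m0}-v(w)\Phi(\zeta^mt)|\le\epsilon$ for $0\le m<J$. Hence $\Phi\neq0$ on $\Gamma_0$, and $|\Phi(\zeta^mt)|\le2\epsilon|\Phi(t)|$ there for $1\le m<J$. It follows that
\[
\int\log|\Phi|\,d\mu=\sum_{m=1}^{J-1}\int_{\Gamma_0}\log\frac{|\Phi(t)|}{|\Phi(\zeta^mt)|}\,d\mu_m(t)\ge\kappa\log\frac1{2\epsilon}.
\]
On the other hand, $\Phi$ is a power of $t$ times a polynomial of degree less than $nJ$. If the $z_j$ are the zeros of that polynomial, then~\eqref{eq:riesz} and $h\ge0$ give
\[
\int\log|\Phi|\,d\mu=\sum_j\Big(\frac1J-h(z_j)\Big)\le n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cap}
As $K\to\infty$, we have $e^{1/\kappa}\le(1+o(1))\,4e^{-\gamma_E}K\Lambda/\pi$.
\end{lemma}

\begin{proof}
Each arc has logarithmic capacity $\sin(a/(2J))$~\cite{Ransford}. With indices taken modulo $J$, put
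\[
H_0=-\log\sin\frac a{2J},\qquad H_k=-\log|1-\zeta^k|\quad(k\ne0),\qquad q_m=\mu(\Gamma_m).
\]
Then $q_0=\kappa$, $\sum_mq_m=0$, and $\sum_m|q_m|=2\kappa$.

Let $z\in\Gamma_k$ and $t\in\Gamma_m$ with $k\ne m$. The distance $|z-t|$ differs by at most $2a/J$ from $|\zeta^k-\zeta^m|\ge4/J$. Therefore $-\log|z-t|$ differs from $H_{k-m}$ by at most $a$. Integrating~\eqref{eq:riesz} against the equilibrium measure of $\Gamma_k$ gives
\[
\delta_{k0}-\frac1J=\sum_mH_{k-m}q_m+r_k,\qquad |r_k|\le2a\kappa .
\]
Taking a DFT, with $\hat q_j=\sum_mq_m\zeta^{jm}$, we find that $\hat q_0=0$ and $|\hat H_j\hat q_j-1|\le2a\kappa J$ for $1\le j<J$.

Let $\psi$ be the digamma function. Gauss's formula~\cite[(5.4.19)]{NIST}, averaged over $j$ and $J-j$, reads
\[
\sum_{k=1}^{J-1}\cos\frac{2\pi jk}{J}\,\log|1-\zeta^k|=\gamma_E+\log J+\frac{\psi(j/J)+\psi(1-j/J)}2 .
\]
Thus $\hat H_j=B+\Psi(j/J)$, where
\[
B=-\log\Big(J\sin\frac a{2J}\Big)=\log\frac{2K}\pi+o(1),\qquad \Psi(\nu)=-\gamma_E-\frac{\psi(\nu)+\psi(1-\nu)}2\ge0 .
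\]
Let $\Sigma=J^{-1}\sum_{j=1}^{J-1}1/\hat H_j$. Inverting the DFT gives $\kappa=q_0\ge(1-2a\kappa J)\Sigma$, that is,
\begin{equation}\label{eq:kappa}
1/\kappa\le1/\Sigma+2aJ=1/\Sigma+o(1).
\end{equation}

The function $\Psi$ is convex and symmetric about $1/2$. Hence $1/(B+\Psi)$ has total variation at most $2/B$ on $[0,1]$, and
\[
\Sigma=\int_0^1\frac{d\nu}{B+\Psi}+\mathcal O\Big(\frac1{BJ}\Big)=\frac1B-\frac2{B^2}\int_0^{1/2}\frac{B\Psi}{B+\Psi}\,d\nu+o(B^{-2}).
\]
On $(0,1/2]$, write $\Psi=1/(2\nu)+\Psi_1$, where $\Psi_1=-\gamma_E-(\psi(1+\nu)+\psi(1-\nu))/2$ is bounded. The map $s\mapsto Bs/(B+s)$ is $1$-Lipschitz on $s\ge0$ and tends to the identity as $B\to\infty$. By dominated convergence,
\[
\int_0^{1/2}\frac{B\Psi}{B+\Psi}\,d\nu=\int_0^{1/2}\frac{B\,d\nu}{2\nu B+1}+\int_0^{1/2}\Psi_1\,d\nu+o(1)=\frac{\log B+\log2-\gamma_E}{2}+o(1).
\]
Therefore $1/\Sigma=B+\log(2B)-\gamma_E+o(1)$, and~\eqref{eq:kappa} completes the proof.
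\end{proof}

Lemmas~\ref{lem:one} and~\ref{lem:cap} give~\eqref{eq:main2}, and Theorem~\ref{thm:main} is proved. We have not closed the factor of $e$ between the two sides of~\eqref{eq:main1}, and we do not know the smallest $K$ for which several windows converge at a better exponential rate than one.

\appendix
\section{Constructing a polynomial that suppresses aliases via balayage}\label{sec:app}
Lemma~\ref{lem:economize} uses a polynomial that vanishes at the first $M$ aliases on each side. We place its other zeros so that, in the variable $2\pi M/\xi$, the limiting logarithmic potential of all the zeros is constant on $[-1,1]$.

\begin{lemma}\label{lem:poly}
There are polynomials $b_M$, $M\ge1$, of degree at most $\pi M$, that vanish at $\pm2\pi,\ldots,\pm2\pi M$ and have the following properties.
\begin{enumerate}
\item[(a)] $C^{-1}\le|b_M(\xi)|\le C$ for $|\xi|\le2$, where $C$ is an absolute constant.
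\item[(b)] As $M\to\infty$, uniformly for $|{\rm Re}\,\xi|\ge2\pi M$ and $|{\rm Im}\,\xi|\le1$,
\[
|b_M(\xi)|\le(e/2)^{\pi M+o(M)}\,|\xi/(2\pi M)|^{\deg b_M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $d\lambda(u)=du/(1+\sqrt{1-u^2})$ on $[-1,1]$ has mass $\pi-2$. For $1\le j\le\lfloor(\pi-2)M/2\rfloor$, define $u_j\in(0,1)$ by $\lambda([0,u_j])=j/M$. Set
\[
b_M(\xi)=\prod_{m=1}^M\Big(1-\frac{\xi^2}{(2\pi m)^2}\Big)\prod_j\Big(1-\frac{u_j^2\xi^2}{(2\pi M)^2}\Big).
\]
The degree is at most $\pi M$. All zeros have modulus at least $2\pi$, and the sum of their inverse squares is bounded independently of $M$. This proves (a).

Put $t=2\pi M/\xi$ and $W_M(t)=t^{\deg b_M}b_M(\xi)$. In the region in (b), we have $|t|\le1$ and $|{\rm Im}\,t|\le1/(2\pi M)$. By compactness, it suffices to show that $\limsup M^{-1}\log|W_M(t_M)|\le\pi(1-\log2)$ along any subsequence on which $t_M\to t\in[-1,1]$. We have
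\[
\frac{\log|W_M(t_M)|}M=\frac2M\sum_{m=1}^M\log\frac Mm+\frac1M\sum_{0<|m|\le M}\log\Big|1-\frac{mt_M}M\Big|+\frac1M\sum_{j,\pm}\log|t_M\pm u_j| .
\]
The first term tends to $2=-\int_{-1}^1\log|s|\,ds$. In the other two, the counting measures converge weakly to Lebesgue measure on $[-1,1]$ and to $\lambda$. Truncate the logarithms from below, pass to the limit, and then remove the truncation. This shows that the upper limit is at most
\[
U(t)=\int_{-1}^1\log|s^{-1}-t|\,ds+\int\log|t-u|\,d\lambda(u).
\]

The balayage of a point mass at $1/s$ onto $[-1,1]$~\cite[Sec.~II.4]{ST} gives, for $0<|s|<1$ and $t\in[-1,1]$,
\[
\log|s^{-1}-t|={\rm arccosh}\frac1{|s|}+\int_{-1}^1\log|t-u|\,\frac{\sqrt{1-s^2}}{\pi(1-su)\sqrt{1-u^2}}\,du .
\]
We integrate this over $s$, using
\[
\int_{-1}^1{\rm arccosh}\frac1{|s|}\,ds=\pi,\qquad\int_{-1}^1\frac{\sqrt{1-s^2}}{1-su}\,ds=\frac{\pi}{1+\sqrt{1-u^2}} .
\]
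The resulting density in $u$ and the density of $\lambda$ add up to $1/\sqrt{1-u^2}$. Therefore
\[
U(t)=\pi+\int_{-1}^1\frac{\log|t-u|}{\sqrt{1-u^2}}\,du=\pi(1-\log2),
\]
which proves (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Achini} F.~Achini, P.~Causin, S.~Vanini, K.~Chen, and S.~Scacchi, \emph{Optimization of gridding algorithms for FFT by vector optimization}, arXiv:2512.14914, 2025.
\bibitem{AD} C.~Anderson and M.~D.~Dahleh, \emph{Rapid computation of the discrete Fourier transform}, SIAM J. Sci. Comput., 17 (1996).
\bibitem{Barnett} A.~H.~Barnett, \emph{Aliasing error of the $\exp(\beta\sqrt{1-z^2})$ kernel in the nonuniform fast Fourier transform}, Appl. Comput. Harmon. Anal., 51 (2021).
\bibitem{Beylkin} G.~Beylkin, \emph{On the fast Fourier transform of functions with singularities}, Appl. Comput. Harmon. Anal., 2 (1995).
\bibitem{MOMS} T.~Blu, P.~Th\'evenaz, and M.~Unser, \emph{MOMS: Maximal-order interpolation of minimal support}, IEEE Trans. Image Process., 10 (2001).
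\bibitem{DR} A.~Dutt and V.~Rokhlin, \emph{Fast Fourier transforms for nonequispaced data}, SIAM J. Sci. Comput., 14 (1993).
\bibitem{FS} J.~A.~Fessler and B.~P.~Sutton, \emph{Nonuniform fast Fourier transforms using min-max interpolation}, IEEE Trans. Signal Process., 51 (2003).
\bibitem{Fourmont} K.~Fourmont, \emph{Non-equispaced fast Fourier transforms with applications to tomography}, J. Fourier Anal. Appl., 9 (2003).
\bibitem{Gonchar} A.~A.~Gonchar, \emph{Zolotarev problems connected with rational functions}, Math. USSR-Sb., 7 (1969).
\bibitem{Goujon} A.~Goujon, S.~Aziznejad, A.~Naderi, and M.~Unser, \emph{Shortest-support multi-spline bases for generalized sampling}, arXiv:2012.08954, 2020.
\bibitem{Jacob} M.~Jacob, \emph{Optimized least-square nonuniform fast Fourier transform}, IEEE Trans. Signal Process., 57 (2009).
\bibitem{KS} F.~R.~Kschischang and V.~Sorokine, \emph{On the trellis structure of block codes}, IEEE Trans. Inform. Theory, 41 (1995).
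\bibitem{Lanczos} C.~Lanczos, \emph{Applied Analysis}, Prentice Hall, 1956.
\bibitem{LP} H.~J.~Landau and H.~O.~Pollak, \emph{Prolate spheroidal wave functions, Fourier analysis and uncertainty III}, Bell Syst. Tech. J., 41 (1962).
\bibitem{NIST} F.~W.~J.~Olver et al., eds., \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.
\bibitem{PT} D.~Potts and M.~Tasche, \emph{Uniform error estimates for nonequispaced fast Fourier transforms}, arXiv:1912.09746, 2019.
\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{RAT} D.~Ruiz--Antol\'in and A.~Townsend, \emph{A nonuniform fast Fourier transform based on low rank approximation}, SIAM J. Sci. Comput., 40 (2018); arXiv:1701.04492.
\bibitem{ST} E.~B.~Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
\bibitem{ATAP} L.~N.~Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.
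\end{thebibliography}

\end{document}
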